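\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, enumerate, hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\argmin}[1]{\underset{#1}{\mathrm{argmin}}}
\newcommand{\card}{{\rm card}}
\newcommand{\supp}{{\rm supp}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Short Proof of the Convergence of the SINDy Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Governing equations can often be learned from data by choosing a few terms from a large dictionary. The SINDy algorithm makes this choice by repeatedly discarding small coefficients and refitting the others. Zhang and Schaeffer proved that it stops within $n$ steps for a dictionary of $n$ terms, that it strictly decreases an $\ell^0$-penalized least-squares objective, and that its fixed points are local minimizers and include all global minimizers. In this work, we give a short, self-contained proof of their theorem. Termination is a counting argument, and the other three statements follow from one identity, obtained by expanding a square. The identity also shows exactly how far the normalization of the dictionary can be relaxed.
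\end{abstract}

\section{Introduction}
\label{sec: intro}

A basic task in data-driven modeling is to recover an equation $\dot u=f(u)$ from samples of a trajectory. In \cite{BPK}, the authors introduced the \textit{sparse identification of nonlinear dynamics} (SINDy) method, which treats this task as a search for a sparse approximate solution of $Ax=b$. The columns of $A\in\R^{m\times n}$ hold the sampled candidate terms, and $b\in\R^m$ holds the estimated derivatives. Given a threshold $\lambda>0$, the algorithm starts from the least-squares solution, deletes the coefficients of magnitude less than $\lambda$, refits the remaining ones, and repeats. A variant using ridge regression, called STRidge, was proposed in \cite{RBPK}.

In \cite{ZS}, Zhang and Schaeffer related the algorithm to the objective function:
\begin{align}
F(x):=\|Ax-b\|_2^2+\lambda^2\|x\|_0. \label{eq: objective}
\end{align}
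Their main result \cite[Theorem 2.9]{ZS} has four parts, which are listed in Theorem \ref{thm: summary} below. They obtain termination from the nesting of the supports. Descent and local minimality are proved by two separate computations with a surrogate function, a technique used for iterative hard thresholding in \cite{BYD, BD} and for a group-sparse scheme in \cite{STW}. Convergence to a fixed point is derived from the summability of the squared increments. The statement on global minimizers is deduced from a theorem of Tropp \cite{Tropp}.

Other arguments are known for individual parts. In \cite[Sections 2--3]{Nik}, Nikolova showed that the local minimizers of $F$ are the vectors which solve the least-squares problem on their own support, and determined which of them are strict. The closest recent work is \cite{WK}, where Wendels and Kutz study a parameterized version of the algorithm. They recall the nesting argument, and they prove local minimality by continuity and a case distinction on the support \cite[Theorem 3.1]{WK}. For descent, they refer to \cite{ZS} and to their own Lemma 3.2. We have not seen the proof of that lemma, and we claim no priority for the descent estimate taken by itself.

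\subsection{Contribution}

We prove all four parts of \cite[Theorem 2.9]{ZS} with a single computation, Equation \eqref{eq: identity}. It expresses a change in $F$ through the indices which enter and leave the support. Thresholding lets no index enter, and this gives descent. A small perturbation lets no index leave, and this gives local minimality. Since descent is proved for every vector which is optimal on its own support, and not just for the iterates, the statement on global minimizers follows at once. The surrogate function, the summability argument, and Tropp's theorem are not needed, and no result from the literature is assumed.

Several ingredients are borrowed. The nested supports, the normal equations, and the comparison with the thresholded vector all appear in \cite{ZS}; our identity is the common form of Equations (2.10) and (2.25) there, once the surrogate is removed. The vectors that we call fitted are those studied in \cite{Nik}. Using descent to show that global minimizers are fixed points is a standard device for proximal gradient maps; see, for example, \cite[Theorem 2.1]{ZPX}.

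\section{Convergence Analysis}
\label{sec: analysis}

We write $[n]:=\{1,\dots,n\}$, $\supp(x):=\{j:x_j\ne0\}$, and $\|x\|_0:=\card(\supp(x))$. For $S\subseteq[n]$, the vector $x_S\in\R^n$ is obtained from $x$ by setting the entries outside $S$ to zero. The residual of $x$ is the number $\|Ax-b\|_2$. As in \cite{ZS}, the matrix $A$ has full column rank unless stated otherwise. Remark \ref{rem: rank} removes this assumption.

\subsection{Finite Termination}

For $S\subseteq[n]$ and $x\in\R^n$, define:
\begin{align*}
L(S):=\argmin{y:\ \supp(y)\subseteq S}\|Ay-b\|_2, \qquad S(x):=\{j\in[n]:|x_j|\ge\lambda\}.
\end{align*}
The minimizer is unique because $A$ is injective. The SINDy algorithm is the iteration:
\begin{align}
x^0=L([n])=A^\dagger b, \qquad x^{k+1}=T(x^k), \qquad \text{where } T(x):=L(S(x)). \label{eq: scheme}
\end{align}

Call $x$ \textit{fitted} if $x=L(\supp(x))$. Every vector $L(S)$ is fitted, since a minimizer over a set is also a minimizer over any subset containing it. Thus all iterates and all fixed points of $T$ are fitted.

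\begin{theorem} \label{thm: termination}
If $x$ is fitted and $T(x)\ne x$, then $\supp(T(x))\subseteq S(x)\subsetneq\supp(x)$. Consequently, $x^n$ is a fixed point of $T$.
\end{theorem}

\begin{proof}
Both inclusions hold by definition, and $S(x)=\supp(x)$ would give $T(x)=L(\supp(x))=x$. Hence the integer $\|x^k\|_0\in\{0,\dots,n\}$ drops at every step until a fixed point is reached.
\end{proof}

\subsection{Descent and Minimizers}

The following identity compares a fitted vector with any other vector.

\begin{proposition} \label{prop: identity}
Let $x$ be fitted and set $g:=2A^T(Ax-b)$. For $y\in\R^n$, let $E:=\supp(y)\setminus\supp(x)$ be the entering indices and $D:=\supp(x)\setminus\supp(y)$ the departing ones. Then:
\begin{align}
F(y)-F(x)=\|A(y-x)\|_2^2-\lambda^2\card(D)+\sum_{j\in E}\left(\lambda^2+g_jy_j\right). \label{eq: identity}
\end{align}
\end{proposition}

\begin{proof}
We have $\|y\|_0-\|x\|_0=\card(E)-\card(D)$ and:
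\begin{align*}
\|Ay-b\|_2^2-\|Ax-b\|_2^2=\|A(y-x)\|_2^2+\langle g,y-x\rangle.
\end{align*}
Since $x$ is fitted, the gradient $g$ vanishes on $\supp(x)$, so $\langle g,y-x\rangle=\sum_{j\in E}g_jy_j$.
\end{proof}

We first apply the identity when no index enters.

\begin{theorem} \label{thm: descent}
Let $\|A\|_2\le1$. If $x$ is fitted and $T(x)\ne x$, then $F(T(x))<F(x)$.
\end{theorem}

\begin{proof}
Take $y=x_{S(x)}$. Its support is exactly $S(x)$, so $T(x)$ has neither a larger residual nor a larger support than $y$. Here $E=\emptyset$ and $x-y=x_D$, where $D=\{j:0<|x_j|<\lambda\}$ is nonempty by Theorem \ref{thm: termination}. By Equation \eqref{eq: identity},
\begin{align}
F(T(x))-F(x)\le F(y)-F(x)=\|Ax_D\|_2^2-\lambda^2\card(D)\le\sum_{j\in D}\left(x_j^2-\lambda^2\right), \label{eq: descent}
\end{align}
and the last sum is negative.
\end{proof}

Next, we apply it when no index departs.

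\begin{theorem} \label{thm: local}
Every fitted vector $x$, and hence every fixed point of $T$, is a strict local minimizer of $F$.
\end{theorem}

\begin{proof}
For all $y$ close enough to $x$, we have $y_j\ne0$ whenever $x_j\ne0$, and $|g_jy_j|\le\lambda^2$ whenever $x_j=0$. Then $D=\emptyset$ and the sum in Equation \eqref{eq: identity} is non-negative. Thus $F(y)-F(x)\ge\|A(y-x)\|_2^2$, which is positive for $y\ne x$.
\end{proof}

Global minimizers require no further estimate.

\begin{corollary} \label{cor: global}
Let $\|A\|_2\le1$. Every global minimizer $x$ of $F$ satisfies $T(x)=x$.
\end{corollary}

\begin{proof}
The vector $x$ is fitted, since otherwise $L(\supp(x))$ would have a smaller residual and no larger support. As $F(T(x))<F(x)$ is impossible, Theorem \ref{thm: descent} gives $T(x)=x$.
\end{proof}

This completes the proof of the main theorem, which we now state in full. Its four parts are Theorem \ref{thm: termination}, Theorem \ref{thm: local}, Corollary \ref{cor: global}, and Theorem \ref{thm: descent}, respectively.

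\begin{theorem}[Zhang and Schaeffer] \label{thm: summary}
Let $A\in\R^{m\times n}$ have full column rank and satisfy $\|A\|_2\le1$, let $b\in\R^m$, and let $\lambda>0$. With $F$, $T$, and $x^k$ as in Equations \eqref{eq: objective} and \eqref{eq: scheme}:
\begin{enumerate}[(i)]
\item the iterates reach a fixed point of $T$ after at most $n$ steps;
\item every fixed point of $T$ is a local minimizer of $F$;
\item every global minimizer of $F$ is a fixed point of $T$;
\item $F(x^{k+1})<F(x^k)$ for every $k\ge0$ with $x^{k+1}\ne x^k$.
\end{enumerate}
\end{theorem}

The rest of this section contains extensions, which are not part of the proof above.

\begin{remark} \label{rem: rank}
Theorem \ref{thm: summary} holds for $A$ of any shape and rank, provided that $L(S)$ denotes the minimizer of least Euclidean norm. Apart from the strictness in Theorem \ref{thm: local}, which part (ii) does not assert, injectivity was used only to show that two kinds of vectors are fitted.

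First, let $x=L(S)$. The minimizers over $\supp(x)$ include $x$ and are among the minimizers over $S$, so $x$ has the least norm among them and is fitted. Second, let $x$ be a global minimizer of $F$. As before, $x$ minimizes the residual on its support. If $x'\ne x$ were another such minimizer, then $Ax'=Ax$ by the uniqueness of orthogonal projections. For a suitable $t$, the vector $x+t(x'-x)$ would then have the same residual and a smaller support, which is impossible. Thus $x$ is fitted.
\end{remark}

The result for STRidge \cite[Corollary 2.10]{ZS} follows as well. That scheme starts at $x^0=A^\dagger b$, and $x^{k+1}$ minimizes $\|Ax-b\|_2^2+\gamma\|x\|_2^2$ subject to $\supp(x)\subseteq S(x^k)$.

\begin{corollary} \label{cor: ridge}
Let $A$ have any rank, and let $\gamma>0$ satisfy $\|A\|_2^2+\gamma\le1$. Then STRidge reaches a fixed point in finitely many steps, and it satisfies parts (ii)--(iv) of Theorem \ref{thm: summary} with $F_1(x):=F(x)+\gamma\|x\|_2^2$ in place of $F$.
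\end{corollary}

\begin{proof}
The STRidge update and $F_1$ are the map $T$ and the objective $F$ for the data:
\begin{align*}
\tilde A:=\begin{pmatrix}A\\ \sqrt{\gamma}\,I\end{pmatrix}, \qquad \tilde b:=\begin{pmatrix}b\\0\end{pmatrix}.
\end{align*}
The matrix $\tilde A$ is injective with $\|\tilde A\|_2\le1$, and $x^k$ is fitted for these data when $k\ge1$. So only descent at the first step remains to be checked. Let $y=x^0_{S(x^0)}$. Since $x^0$ is fitted for $(A,b)$, the computation in Equation \eqref{eq: descent} gives $F(y)\le F(x^0)$. Hence $F_1(x^1)\le F_1(y)\le F_1(x^0)$. The first inequality is strict unless $x^1=y$, by the uniqueness of the refit. The second is strict unless $y=x^0$, since otherwise $\|y\|_2<\|x^0\|_2$.
\end{proof}

\subsection{Examples and Sharp Conditions}

An example with $n=5$ which loses one index per step is given in \cite[Example 2.11]{ZS}. The next example attains the bound in part (i) for every $n$.

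\begin{example}
Define $A\in\R^{n\times n}$ by $(Ax)_j=(x_j-x_{j+1})/2$, where $x_{n+1}:=0$, so that $A$ is invertible and $\|A\|_2\le1$. Let $b=(1/2,\dots,1/2)^T$ and $\lambda=2$. For vectors supported in $[s]$, the last $n-s$ entries of $Ax$ vanish, and the first $s$ equations of $Ax=b$ can be solved exactly. Therefore:
\begin{align*}
L([s])=(s,s-1,\dots,1,0,\dots,0)^T.
\end{align*}
Thresholding this vector retains the set $[s-1]$. Thus $x^k=L([n-k])$ for $0\le k\le n$, and the first fixed point is $x^n=0$. \qed
\end{example}

Parts (i) and (ii) were proved without any bound on $\|A\|_2$. For the other two parts, Equation \eqref{eq: identity} yields the exact conditions. The sufficiency in (b) below is the known lower bound on the entries of a global minimizer \cite{Tropp, Nik}.

\begin{proposition} \label{prop: sharp}
Fix $\lambda>0$ and a matrix $A$ of full column rank, with columns $a_1,\dots,a_n$.
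\begin{enumerate}[(a)]
\item Part (iv) of Theorem \ref{thm: summary} holds for all $b$ if and only if $\|Av\|_2^2\le\|v\|_0$ for all $v\in\{-1,0,1\}^n$.
\item Part (iii) holds for all $b$ if and only if $\|a_j\|_2\le1$ for all $j\in[n]$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Assume the condition. In the proof of Theorem \ref{thm: descent}, set $\mu:=\|x_D\|_\infty\in(0,\lambda)$. The vector $x_D/\mu$ is a convex combination of sign vectors with support $D$. By convexity, $\|Ax_D\|_2^2\le\mu^2\card(D)<\lambda^2\card(D)$, which is all that the proof requires.

Conversely, suppose that $v$ violates the condition. Choose $t\in(0,\lambda)$ with $t^2\|Av\|_2^2>\lambda^2\|v\|_0$, and let $b=tAv$. Then $x^0=tv$, $x^1=0$, and:
\begin{align*}
F(x^1)=t^2\|Av\|_2^2>\lambda^2\|v\|_0=F(x^0).
\end{align*}

(b) Assume the condition, and let $x$ be a global minimizer, which is fitted. If $0<|x_j|<\lambda$, then by Equation \eqref{eq: identity}, deleting this entry changes $F$ by $x_j^2\|a_j\|_2^2-\lambda^2<0$. This is impossible, so $S(x)=\supp(x)$ and $T(x)=x$.

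Conversely, if $\|a_j\|_2>1$, use the construction in (a) with $v$ the $j$-th coordinate vector. Then $F(x^0)=\lambda^2<F(0)$, while $F\ge\lambda^2$ at every nonzero vector. So $x^0$ is a global minimizer, but $T(x^0)=0\ne x^0$.
\end{proof}

\begin{example}
Suppose that the columns of $A$ are scaled to unit length, as is common in practice. Then parts (i)--(iii) hold. However, $\|a_i\pm a_j\|_2^2=2\pm2\langle a_i,a_j\rangle$ for $i\ne j$. By Proposition \ref{prop: sharp}, part (iv) holds for all $b$ only when the columns are orthonormal. \qed
\end{example}

\section{Discussion}
\label{sec: discussion}

The convergence theorem of \cite{ZS} rests on one property shared by iterates, fixed points, and global minimizers: each solves the least-squares problem on its own support. At such a vector, Equation \eqref{eq: identity} shows that deleting the entries below the threshold lowers the objective, and that a sufficiently small perturbation raises it. The proof also makes a limitation visible. By Theorem \ref{thm: local}, and as is known from \cite{Nik}, every iterate is already a local minimizer, including $x^0$. Local minimality alone therefore does not indicate that the correct terms were selected, and such a guarantee requires assumptions on the data and the noise.

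\end{document}
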